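# Instance-Optimal Evolving Set Processes for Local PageRank and Sparse Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Local computation of Personalized PageRank (PPR) on undirected graphs is now almost optimal in the worst case. This paper determines what it costs on each individual input. The main result concerns any strictly column diagonally dominant system, with no assumption on symmetry or signs. Given a budget $k$, an evolving set process finds a vector of support volume $O(k)$ whose residual is within a constant factor of the best possible at volume $k$, in every degree-weighted $\ell_p$ norm at once. In $\ell_1$, the factor is $1+\theta$ at volume $O(k/\theta)$. These constants do not depend on the condition number, and the running time is almost linear in $k$.

As a consequence, one algorithm is instance-optimal for PPR on all weighted directed graphs. Suppose that some always-correct algorithm attains $\ell_1$ error $\epsilon$ on a given input after reading $\mathrm{OPT}$ edges. Then this algorithm attains error $(1+\theta)\epsilon$ after reading $O(\mathrm{OPT}/\theta)$ edges, in time almost linear in that number. The ratio $1/\theta$ cannot be improved.

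## 1 Introduction

The PPR vector $\pi$ of a source vector $b$ solves
$$\big(I-(1-\alpha)(I+P)/2\big)\pi=\alpha b, \tag{1}$$
where $P$ is the column-stochastic transition matrix of a graph and $\alpha$ is the damping factor. The usual source is a basis vector $e_s$. Sources of mixed sign arise in momentum methods and after edge updates. A local method approximates $\pi$ while reading only part of the graph.

Andersen, Chung and Lang [2] obtained degree-normalized error $\epsilon$ on undirected graphs in time $O(1/(\alpha\epsilon))$. Fountoulakis and Yang [11] asked for an accelerated bound. Huang et al. [13] proposed the Accelerated Evolving Set Process (AESP), which runs $\tilde O(1/\sqrt\alpha)$ local processes on shifted systems. Later work reached time $\tilde O(1/(\sqrt\alpha\,\epsilon))$ [8, 22] and then $\epsilon^{-1-o(1)}$ [16].

The evolving set analyses of [13, 23] had a further aim, which these worst-case results leave open: a bound that reflects how local the given input is. Their bounds use the volumes of the active sets of a run. They describe that run, but do not say whether a much smaller set would have sufficed. The natural goal is to pay only for the *smallest* set that supports a good answer.

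There are two obstacles. First, choosing that set is a sparse approximation problem. For general matrices it is hard even to approximate [10, 19]. The guarantees for greedy and thresholding methods enlarge the support by a restricted condition number [3], which here can be of order $1/\alpha$.

Second, local analyses charge work to the $\ell_1$ norm of the residual, and this ignores cancellation. If $u$ and $v$ have the same outgoing transitions, then $b=e_u-e_v$ has an exact solution on two nodes. Processing the two signs separately can explore the entire graph. The same charging argument puts an uncontrolled constant $R$ into the bound for AESP.

This paper overcomes both obstacles. The key fact is that spreading the *absolute value* of the residual either matches every sparse competitor or places substantial mass on the support of a better one. Sampling from that mass then finds the support at a constant rate.

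In summary:

- **Sparse solutions without a condition number.** Theorem 3.5 gives the sparse approximation guarantee for all strictly column diagonally dominant systems. It includes sparse least squares.
- **Instance optimality.** Theorem 3.6 gives an exact formula for the cost of certifying PPR on each input. One algorithm meets it with the optimal ratio $\Theta(1/\theta)$, in almost linear time.
- **Output optimality.** On undirected graphs of bounded arboricity, such as planar graphs, the time for error $O(\epsilon)$ is almost linear in the number of nonzeros of the sparsest $\epsilon$-approximation of $\pi$ (Corollary 3.7).

Proofs are in Appendix A. Appendix B discusses related work and the origin of the tools.

## 2 Preliminaries

**Notations and definitions.** Let $V$ be a finite node set. Let $P\in\mathbb R^{V\times V}$ have all absolute column sums at most 1. Each node has an integer cost $d_u\ge1$ that bounds the number of nonzeros in column $u$. For a graph, $d_u$ is the out-degree. An algorithm may look up $d_u$ in unit time, and may *open* $u$, which reveals column $u$ at cost $d_u$. Arithmetic has unit cost.

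Write $\operatorname{vol}(S)=\sum_{u\in S}d_u$. The volume of a vector is the volume of its support. The vector $v_S$ agrees with $v$ on $S$ and is zero elsewhere, and $M[S]$ is a principal submatrix. Absolute values, the parts $v^\pm$, and inequalities are entrywise. Define
$$\|v\|_{p,d}=\Big(\sum_u d_u\,|v_u/d_u|^p\Big)^{1/p},\qquad 
\|v\|_{(K)}=\max\Big\{\sum_u t_u|v_u| : 0\le t\le 1,\ \sum_u t_ud_u\le K\Big\}.$$
The case $p=1$ is the $\ell_1$ norm. The case $p=\infty$ is the degree-normalized norm of [2, 13]. The definition and Hölder's inequality give
$$\|v_A\|_1\le\max\{1,\operatorname{vol}(A)/K\}\,\|v\|_{(K)},\qquad \|v\|_{(K)}\le K^{1-1/p}\|v\|_{p,d}. \tag{2}$$

Fix an integer *nesting depth* $\ell\ge1$. The notation $\tilde O$ hides polylogarithmic factors in the volume budget, the inverse damping and the relative accuracies. Their exponent may depend on $\ell$. No bound depends on $|V|$. *Almost linear in $k$* means $\tilde O(k^{1+1/\ell})$ for every fixed $\ell$.

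### 2.1 Problem reformulations and properties

Put $M_\lambda=(1+\lambda)I-P$, fix $0<\sigma\le1$, and write $M=M_\sigma$. The problem is
$$Mx=b, \tag{P}$$
and the *residual* of $x$ is $b-Mx$. Every strictly column diagonally dominant system takes this form after column scaling, which changes neither supports nor residuals. Eq. (1) is the case $\sigma=2\alpha/(1-\alpha)$ and $\pi=\sigma M^{-1}b$. We assume $\alpha\le1/3$, so that $\sigma\le1$.

We have $\|M_\lambda[S]^{-1}\|_1\le1/\lambda$. If $P\ge0$, a Neumann series shows that $M_\lambda[S]+\Lambda$ has a nonnegative inverse for every diagonal $\Lambda\ge0$.

**Lemma 2.1 (Properties of $M_\lambda$).** *Let $f$ be any vector.*

*(a) If $|s|\le1$ and $s_u=\operatorname{sign}f_u$ on $\operatorname{supp}f$, then $s^\top M_\lambda f\ge0$.*

*(b) If $\operatorname{supp}f\subseteq A$, then $\|(M_\lambda f)_{V\setminus A}\|_1\le\|(M_\lambda f)_A\|_1$.*

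*(c) If $P\ge0$ and $\{f>0\}\subseteq W\subseteq\{f\ge0\}$, then $\sum_{u\in W}(M_\lambda f)_u\ge\lambda\|f^+\|_1$.*

For $S\subseteq V$, let $x^S=M[S]^{-1}b_S$, extended by zero. Its residual $r^S$ vanishes on $S$.

**Lemma 2.2 (Properties of $r^S$).** *Let $x$ be supported in $S$ and have residual $r$. Then*
$$\|r^S\|_1\le\|r\|_1,\qquad \|r^S-r\|_1\le2\|r_S\|_1 .$$
*If $\operatorname{vol}(S)\le K$, then also $\|r^S\|_{(K)}\le2\|r\|_{(K)}$.*

For PPR with $b=e_s$, consider the walk from $s$ that stops with probability $\sigma/(1+\sigma)$ before each step. Its endpoint has law $\pi$, and $\|r^S\|_1$ is the probability that it ever visits $V\setminus S$.

### 2.2 Inexact solves on an opened set

The following is the only external algorithmic result used.

**Lemma 2.3 ([1, Theorem 2], with the solver of [7]).** *Let $P\ge0$, $0<\lambda\le1$ and $0<\delta<1/2$. Given $S$ and $v\in\mathbb R^S$, one can find $z$ with $\|v-M_\lambda[S]z\|_1\le\delta\|v\|_1$ in expected time $\operatorname{vol}(S)\operatorname{polylog}(|S|/(\lambda\delta))$.*

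The cited theorem is stated in $\ell_2$, which changes $\delta$ by a factor $\sqrt{|S|}$. Its condition parameter is at most $2|S|/\lambda$ here. Checking the residual and repeating on failure makes the output always correct.

## 3 Instance-Optimal Evolving Set Processes

We first build a nested process that spreads nonnegative mass. We then show what spreading reveals about a signed system, and derive the main theorems. Until Theorem 3.5, assume $P\ge0$.

### 3.1 Nested process for nonnegative mass

**Definition 3.1 (Admissible vector).** For an input $(q,\lambda)$, the *excess* of $x$ is $w(x)=q-M_\lambda x$. A vector $x\ge0$ is *admissible* if $w(x)\ge0$ on $\operatorname{supp}x$. Its *active set* is $\mathcal A(x)=\operatorname{supp}x\cup\{w(x)>0\}$. The input is *$k$-bounded* if every admissible $x$ has $\operatorname{vol}(\mathcal A(x))\le k$.

Let $x$ be admissible, $A=\mathcal A(x)$ and $z^*=M_\lambda[A]^{-1}w(x)_A$. A *$\tau$-sweep* of $x$ is a vector $z$ that is supported in $A$, is admissible for $(w(x),\lambda)$, and satisfies $z\ge z^*-\tau$ on $A$. One call to Lemma 2.3 computes it (Appendix A.2).

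As in AESP, the inner process works on a shifted system. Here the inner process is itself nested, and a sweep replaces the momentum step. Fix an integer $B\ge2$.

**Algorithm 1: Halve$(q,\lambda,k)$**

1. Set $x=0$ and $E=\|q^+\|_1$.
2. While $\|w(x)^+\|_1>E/2$:
   - If $\lambda\ge1/B$, add $w(x)^+/(1+\lambda)$ to $x$.
   - Otherwise, add Halve$\big(w(x)-(BE/k)d,\ B\lambda,\ k/B\big)$ to $x$. Then add a $\tau$-sweep of the result, with $\tau=E/(64k)$.
3. Return $x$.

**Lemma 3.2 (Convergence of Halve).** *Let $(q,\lambda)$ be $k$-bounded, with $\lambda\ge\sigma$ and $k\ge1$. Then Halve returns an admissible vector after $O(B\log(2k/\sigma))$ iterations. Each recursive input is $(k/B)$-bounded.*

**Lemma 3.3 (Spreading).** *Let $K\ge1$, $a\ge0$, $\|a\|_{(K)}\le\mu$, $\operatorname{vol}(S)\le K$, $0<j\le K/2$ and $\mu,\zeta>0$. Put $c_u=0$ on $S$ and $c_u=\mu d_u/j$ elsewhere. A procedure* Spread$(a,S,\mu,j)$ *returns $y\ge0$, $g=a-My$ and $T\supseteq S\cup\operatorname{supp}y$ such that*
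$$g\ge0,\qquad \|(g-c)^+\|_1\le\zeta,\qquad \operatorname{vol}(T\setminus S)\le2j .$$
*It opens only nodes of $T$. Its expected time is $\tilde O\big(\operatorname{nnz}(a)+K\min\{K,1/\sigma\}^{1/\ell}\big)$.*

### 3.2 Comparison with an unknown sparse solution

The next lemma is the center of the argument. Spreading $|r|$ ignores all signs. Even so, the set it finds captures all the cancellation available to a competitor, up to the mass left on $S$ and on that competitor's support.

**Lemma 3.4 (Comparison).** *Let $x$ be supported in $S$ and have residual $r$. Let $y\ge0$ satisfy $g:=|r|-My\ge0$, and let $T\supseteq S\cup\operatorname{supp}y$. Take any vector $x'$, with support $U$ and residual $r'$, and put $\gamma=\|g_{S\cup U}\|_1$. Then*
$$\|r^T\|_1\le\|r'\|_1+2\gamma .$$
*If $\operatorname{vol}(T\cup U)\le K$, then also*
$$\|r^T\|_{(K)}\le10\|r'\|_{(K)}+8\gamma .$$

Spread leaves almost no mass on $S$. So if $T$ is worse than $U$, then $g$ has substantial mass on $U\setminus S$.

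### 3.3 Time complexity analysis and instance optimality

The inputs are $k\ge1$, $0<\theta\le1$ and $0<\xi\le\|b\|_1$. Put
$$J=12800\,k/\theta,\qquad K=800J,\qquad \zeta=\xi/K,\qquad H=\lceil\log_2(2\|b\|_1/\xi)\rceil .$$
Solve$(S)$ uses Lemma 2.3 to return a vector supported in $S$ whose residual satisfies $\|r_S\|_1\le\zeta$.

**Algorithm 2: Grow$(b,k,\theta,\xi)$**

1. Set $S=\emptyset$, $\mu=2\|b\|_1$, $j=1/H$ and $F=0$.
2. While $\mu>\xi$ and $F<J$, perform a round:
   - Let $r$ be the residual of Solve$(S)$. Let $(y,g,T)=$ Spread$(|r|,S,\mu,j)$.
   - Let $\bar r$ be the residual of Solve$(T)$. Set $S=T$.
   - If $\|\bar r\|_{(K)}\le\mu/8$, halve $\mu$ and set $j=1/H$. This is a *halving round*.
   - Otherwise, add each $u\notin T$ to $S$ independently with probability $\min\{1,\ j\,(g_u/(\mu d_u)-1/K)^+\}$. Then add $j$ to $F$ and double $j$. This is a *sampling round*.
   - If $\operatorname{vol}(S)>K/2$, abort and return $0$.
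3. Let $x=$ Solve$(S)$, with residual $r$, and put $\nu=\|r\|_{(K)}$. If $\nu=0$, return $x$.
4. Obtain $y_\pm$ from Spread$(r^\pm,\emptyset,\nu,K/2)$. Return $\hat x=x+y_+-y_-$.

**Theorem 3.5 (Sparse solutions in almost linear time).** *Let $P$ and $b$ have arbitrary signs. There is an algorithm that opens volume $O(k/\theta)$ and returns $\hat x$ of volume $O(k/\theta)$, in expected time*
$$\tilde O\Big(\operatorname{nnz}(b)+\frac k\theta\,\min\Big\{\frac k\theta,\frac1\sigma\Big\}^{1/\ell}\Big).$$
*With probability at least $7/8$, the following hold for all $x'$ of volume at most $k$ and all $p\in[1,\infty]$:*
$$\|b-M\hat x\|_1\le(1+\theta)\|b-Mx'\|_1+2\xi, \tag{3}$$
$$\|b-M\hat x\|_{p,d}\le415\big(\|b-Mx'\|_{p,d}+\xi\big). \tag{4}$$
*The constants in the volume bounds are absolute. For $P\ge0$, the algorithm is Grow.*

For constant $\theta$, depth $\ell=2$ already gives the accelerated bound $\tilde O(k/\sqrt\alpha)$ for PPR, with $k$ the volume of the competing solution.

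We next compare with all algorithms. The inputs are weighted directed graphs, with self-loops allowed, and the node set is not known in advance. Call a possibly randomized algorithm *$\epsilon$-correct* if every run on every input returns $\hat\pi$ with $\|\hat\pi-\pi\|_1\le\epsilon$.

For a fixed input, let $\mathrm{OPT}_\epsilon$ be the least expected volume that an $\epsilon$-correct algorithm opens on it. The competing algorithm may be designed for that input, and its computation is free.

**Theorem 3.6 (Instance optimality for PPR).** *Let $\epsilon>0$ and $0<\theta\le1$.*

*(a) On every input,*
$$\mathrm{OPT}_\epsilon=\min\{\operatorname{vol}(S):\|r^S\|_1\le(1+\sigma)\epsilon\}.$$

*(b) One $(1+\theta)\epsilon$-correct algorithm opens expected volume $O(\mathrm{OPT}_\epsilon/\theta)$ on every input. Its expected time is*
$$\tilde O\big(\operatorname{nnz}(b)+(\mathrm{OPT}_\epsilon/\theta)^{1+1/\ell}\big).$$

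*(c) Let $\epsilon,\theta\le1/8$ and $\sigma\le\theta$. For every $(1+\theta)\epsilon$-correct algorithm there is a single-source input, with $\mathrm{OPT}_\epsilon>0$, on which it opens expected volume $\Omega(\mathrm{OPT}_\epsilon/\theta)$.*

On undirected graphs, $\mathrm{OPT}$ is controlled by the shape of $\pi$ alone.

**Corollary 3.7 (Undirected graphs).** *Let the graph be simple and undirected, let $b=e_s$, and let $k\ge1$.*

*(a) If some vector of volume at most $k$ is within $\ell_1$ distance $\epsilon$ of $\pi$, then $\mathrm{OPT}_{2\epsilon}\le2k$.*

*(b) If some vector with $k$ nonzeros is within $\ell_1$ distance $\epsilon$ of $\pi$, and the graph has arboricity $a$, then $\mathrm{OPT}_{10\epsilon}\le8ak$.*

*(c) Suppose an algorithm is only required to be $\epsilon$-correct on undirected graphs, and some run opens volume at most $k$. Then $\mathrm{OPT}_{4\epsilon}\le3k$.*

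By part (b), on graphs of bounded arboricity, error $11\epsilon$ costs time almost linear in the length of any $\epsilon$-accurate list of entries. This comparison includes Monte Carlo methods, and even methods that are told $\pi$.

### 3.4 Discussions and related problems

**Signed proximal subproblems.** After scaling, each subproblem of AESP has the form (P) with a signed right-hand side. It stops when $\|r\|_{\infty,d}\le\epsilon$, and [13] bounds its cost through the initial $\ell_1$ residual. Applying (4) with $\xi=\epsilon/830$ and doubling $k$ gives a different bound. Apart from reading the input, the cost is almost linear in the smallest volume that attains tolerance $\epsilon/830$. The $\ell_1$ residual appears only inside logarithms.

**Sparse least squares.** If every column has at most $\Delta$ nonzeros, take all $d_u=\Delta$. Volume is then proportional to the number of nonzeros, and $\|\cdot\|_{2,d}$ is proportional to the Euclidean norm. Thus the sparse approximation problem of [19] has a bicriteria approximation with absolute constants for strictly column diagonally dominant matrices.

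## 4 Conclusions and Discussions

An evolving set process can compete with the best sparse solution of a diagonally dominant system, in time almost linear in the volume of that solution. For PPR in $\ell_1$, this determines the cost of every input, up to a slack in accuracy that is unavoidable.

The results are theoretical. The constants are large, and no experiments were run. On general directed graphs, Theorem 3.6 does not compare with algorithms that are allowed to fail. Two questions remain: whether the factor $k^{1/\ell}$ can be made polylogarithmic, and whether (4) holds with factor $1+\theta$ for $p=2$.

## Appendix A: Missing Proofs

### A.1 Proofs of Lemmas 2.1 and 2.2

*Lemma 2.1.* For (a), $s^\top M_\lambda f\ge(1+\lambda)\|f\|_1-\|Pf\|_1\ge0$. For (b), apply (a) with $s=\operatorname{sign}f$ on $A$ and $s=-\operatorname{sign}(M_\lambda f)$ outside $A$. For (c), use $Pf\le Pf^+$. The sum is then at least $(1+\lambda)\|f^+\|_1-\|Pf^+\|_1\ge\lambda\|f^+\|_1$. ∎

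*Lemma 2.2.* The vector $r-r^S=M(x^S-x)$ agrees with $r$ on $S$. Lemma 2.1(b) therefore gives
$$\|r^S-r_{V\setminus S}\|_1\le\|r_S\|_1 .$$
All three claims follow from the triangle inequality and (2). ∎

### A.2 Proofs of Lemmas 3.2 and 3.3

**Lemma A.1.** *Let $x$ be admissible for $(q,\lambda)$.*

*(a) We have $M_\lambda x\le q^+$ and*
$$\|w(x)^+\|_1+\lambda\|x\|_1\le\sum_{u\in\mathcal A(x)}q_u\le\|q^+\|_1 .$$

*(b) Let $c\ge0$ and $\lambda'\ge\lambda$, and let $y$ be admissible for $(w(x)-c,\lambda')$. Then $y$ is admissible for $(w(x),\lambda)$, and $x+y$ is admissible for $(q,\lambda)$. The set $\mathcal A(x+y)$ contains $\mathcal A(x)$ and the active set of $y$.*

*Proof.* (a) We have $M_\lambda x\le q$ on $\operatorname{supp}x$ and $M_\lambda x\le0$ elsewhere. For the second claim, sum $w(x)=q-M_\lambda x$ over $\mathcal A(x)$ and apply Lemma 2.1(c).

(b) Let $w'$ be the excess of $y$ for its own input. Then
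$$w(x+y)=w'+c+(\lambda'-\lambda)y\ge w'. \tag{5}$$
Outside $\operatorname{supp}y$ we also have $w(x+y)=w(x)+Py\ge w(x)$. These two inequalities give all the claims. ∎

**Computing a sweep.** Let $w=w(x)$ and $\eta=\lambda\tau/(2|A|)$. Use Lemma 2.3 to solve $M_\lambda[A]\tilde z=w_A-\eta\mathbf 1$ with $\ell_1$ residual at most $\eta$. Then $w-2\eta\le M_\lambda\tilde z\le w$ on $A$. Hence
$$\tilde z\ge z^*-2\eta|A|/\lambda=z^*-\tau .$$
Take $z=\tilde z^+$. Wherever $z_u>0$, we have $(M_\lambda z)_u\le(M_\lambda\tilde z)_u\le w_u$. So $z$ is admissible.

**Proof of Lemma 3.2.** We use induction on the recursion, which ends once $\lambda\ge1/B$. A $k$-bounded input with $k<1$ has $q^+=0$, so such a call returns at once.

Suppose $\lambda\ge1/B$. The update $w(x)^+/(1+\lambda)$ is admissible for $(w(x),\lambda)$. By Lemma A.1(a), it divides the positive excess by at least $1+\lambda$. So $B$ iterations suffice.

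Now suppose $\lambda<1/B$, and put $c=(BE/k)d$. By Lemma A.1, the iterates are admissible, their active sets increase, and their positive excess does not increase. If $A'$ is an active set for a recursive input, Lemma A.1(a) gives
$$0\le E-(BE/k)\operatorname{vol}(A').$$
So that input is $(k/B)$-bounded.

Consider iteration $t$, which starts with positive excess $E_t>E/2$. Let $y$ be the recursive output and $w'$ its excess, so $\|w'^+\|_1\le E_t/2$. Put
$$\bar x=x+y,\qquad \bar w=w(\bar x),\qquad \delta_t=E_t-\|\bar w^+\|_1 .$$
Lemma A.1 gives $\delta_t\ge\lambda\|y\|_1$ and $\sum_t\delta_t\le E$. Let $h=\min(\bar w^+,c)$. By (5), $\bar w^+\le h+w'^++(B-1)\lambda y$. Therefore
$$\|h\|_1\ge E_t/2-B\delta_t\ge E/4-B\delta_t. \tag{6}$$

Let $A=\mathcal A(\bar x)$ and $z^*=M_\lambda[A]^{-1}\bar w_A$. Two subsets of $A$ carry little excess.

- Let $W=\{u\in A:z^*_u\le\bar x_u/16\}$. Lemma 2.1(c) with $f=\bar x/16-z^*$ gives
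$$\sum_{u\in W}\bar w_u\le\frac1{16}\sum_{u\in W}(M_\lambda\bar x)_u\le E/16 .$$
- If $z^*_u<2\tau$, then $\bar w_u\le(1+\lambda)z^*_u<4\tau$. These nodes carry at most $4\tau k=E/16$.

Let $G_t$ be the rest of $A$. By (6),
$$(BE/k)\operatorname{vol}(G_t)\ge\|h_{G_t}\|_1\ge E/8-B\delta_t. \tag{7}$$

At each $u\in G_t$, the sweep adds at least $z^*_u/2\ge\max\{\tau,\bar x_u/32\}$. Every coordinate stays at most $E/\lambda\le64k\tau/\sigma$. So a node lies in at most $L=1+33\ln(64k/\sigma)$ of the sets $G_t$. These sets lie in an increasing sequence of active sets of volume at most $k$.

Summing (7) over $n$ iterations now gives $BL\ge n/8-B$. Hence $n\le8B(L+1)$. ∎

**Proof of Lemma 3.3.** Take $q=a-c$. Let $A$ be any active set for $(q,\sigma)$, and put $v=\operatorname{vol}(A\setminus S)$. Lemma A.1(a) and (2) give
$$\mu v/j\le\|a_A\|_1\le\mu+\mu\max\{1,v/K\}.$$
Since $j\le K/2$, this rules out $v>K$. It then gives $v\le2j$. In particular, $(q,\sigma)$ is $2K$-bounded and $\|q^+\|_1\le2\mu$.

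Apply Halve with budget $2K$ to the current excess, repeatedly, until the positive excess is at most $\zeta$. Let $y$ be the sum of the outputs. By Lemma A.1(b), every input is $2K$-bounded, $y$ is admissible, and every opened node lies in $\mathcal A(y)$. Put $T=S\cup\mathcal A(y)$.

On $\operatorname{supp}y$ we have $g\ge c\ge0$. Elsewhere $g=a+Py\ge0$. Also $(g-c)^+=w(y)^+$. This proves the three guarantees.

For the running time, take $B=\lceil\min\{2K,1/\sigma\}^{1/\ell}\rceil+1$. A call at depth $i$ has shift $B^i\sigma$ and budget $2K/B^i$. So only calls at depths $0,\dots,\ell-1$ perform iterations.

Each call receives a list of the positive entries of its input. It evaluates any other entry on demand, using $O(\ell)$ dictionary lookups in its ancestors. It updates only its active nodes and their out-neighbors. An iteration at depth $i$ therefore costs $\tilde O(K/B^i)$, apart from the recursion.

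By Lemma 3.2, there are $\tilde O(B^{i+1})$ iterations at depth $i$. The total cost is $\tilde O(\operatorname{nnz}(a)+KB)$. ∎

### A.3 Proof of Lemma 3.4

We first turn the nonnegative spreading into a linear rule and apply it to the signed residual. Let $N=\operatorname{supp}y$ and $\Lambda=\operatorname{diag}(g_u/y_u)_{u\in N}$. Then $(M[N]+\Lambda)y=|r|_N$. Define
$$z=(M[N]+\Lambda)^{-1}r_N,\qquad \tilde r=r-Mz .$$
Thus $\tilde r$ is the residual of $x+z$, which is supported in $T$.

The inverse is nonnegative, so $|z|\le y$. On $N$ we have $\tilde r=\Lambda z$, and outside $N$ we have $\tilde r=r+Pz$. It follows that
$$|\tilde r|\le g,\qquad z_u\tilde r_u\ge0\quad\text{for all }u. \tag{8}$$

Let $f=x+z-x'$, so $Mf=r'-\tilde r$. Fix $A\supseteq T\cup U$. Define $s_u=\operatorname{sign}f_u$ on $\operatorname{supp}f$, $s_u=\operatorname{sign}\tilde r_u$ on the rest of $A$, and $s_u=0$ outside $A$.

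For $u\in A\setminus(S\cup U)$ we have $f_u=z_u$, so (8) gives $s_u\tilde r_u=|\tilde r_u|$. For $u\in S\cup U$, it gives $s_u\tilde r_u\ge|\tilde r_u|-2g_u$. Together with Lemma 2.1(a), this yields
$$\|\tilde r_A\|_1-2\gamma\le s^\top\tilde r\le s^\top r'\le\|r'_A\|_1. \tag{9}$$

Taking $A=V$ and applying Lemma 2.2 proves the first claim.

For the second claim, take $A=T\cup U$. Lemma 2.1(b) and (9) give
$$\|\tilde r-r'\|_1\le2\|(\tilde r-r')_A\|_1\le4\|r'_A\|_1+4\gamma .$$
Hence $\|\tilde r\|_{(K)}\le5\|r'\|_{(K)}+4\gamma$. Lemma 2.2 loses a further factor of 2. ∎

### A.4 Proof of Theorem 3.5

Assume $P\ge0$ until Step 6. The parameters satisfy $k/K\le\theta/800$. In every round, $\zeta\le\theta\mu/800$.

**Step 1: invariants.** There are at most $H$ halving rounds. In any round, $j$ is either $1/H$ or twice its value in the immediately preceding sampling round. Since $F<J$ at the start of a round, we always have $j\le2J$ and $F\le3J$. The values of $j$ over halving rounds sum to at most $1+2F$. The number of rounds is $O(H\log(JH))$.

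We claim that at the start of each round, and when the loop ends without an abort,
$$\|r^S\|_{(K)}\le\mu/2. \tag{10}$$
Before the first halving, this follows from $\|r^S\|_1\le\|b\|_1$. Afterwards, $S$ contains the set $T$ of the latest halving round. That round had $\|\bar r\|_{(K)}\le\mu/4$ in terms of the current $\mu$. Lemma 2.2 now gives (10).

Hence the computed residual has $\|r\|_{(K)}\le\mu/2+2\zeta\le\mu$, and each call to Spread meets its hypotheses. For any $U$ of volume at most $k$, we also have $\operatorname{vol}(T\cup U)\le K/2+4J+k\le K$.

Sampled nodes are opened only after the abort test. So the opened volume is $O(K)$, and $\hat x$ has volume at most $5K/2$. Every residual has at most $\operatorname{nnz}(b)+O(K)$ nonzeros, and $\|\cdot\|_{(K)}$ is computed by sorting. The time bound follows from Lemmas 2.3 and 3.3.

**Step 2: aborts are rare.** Consider a sampling round. By (2), the set $\{u:|r_u|>\mu d_u/K\}$ has volume less than $K$. Hence
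$$\|(|r|-\mu d/K)^+\|_1\le\mu .$$
Outside $T$ we have $g=|r|+Py$. Since $\mathbf 1^\top My\ge0$ and $My\le|r|$,
$$\sum_{u\notin T}(Py)_u\le\sum_{u\in T}(My)_u\le\|r_T\|_1\le\mu .$$
Thus $\sum_{u\notin T}(g_u-\mu d_u/K)^+\le2\mu$. The sampled nodes therefore have conditional expected volume at most $2j$.

Spread adds volume at most $2j$ in each round. By Step 1, the expected final volume of $S$ is at most
$$\mathbb E\,[\,4F+2(1+2F)\,]\le25J .$$
Since $K/2=400J$, the algorithm aborts with probability at most $1/16$.

**Step 3: sampling finds a competitor's support.** Fix $x'$ with residual $r'$ and support $U$, where $\operatorname{vol}(U)\le k$. In a sampling round, let $S$ denote the set at the start of the round, and put $\gamma=\|g_{S\cup U}\|_1$. Call the round *rich* if $\gamma\ge\theta\mu/200$. This is determined before its coins are tossed.

Put $\rho=\mu/j$. A node $u\in U\setminus S$ either lies in $T$ or is offered for sampling. In both cases, its expected contribution to the new volume is at least
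$$\big(\min\{g_u,\rho d_u\}-\mu d_u/K\big)/\rho .$$
Lemma 3.3 gives $\sum_{u\in U\setminus S}\min\{g_u,\rho d_u\}\ge\gamma-\zeta$. So in a rich round, the conditional expected increase of $\operatorname{vol}(S\cap U)$ is at least
$$\frac j\mu\Big(\gamma-\zeta-\frac{\mu k}K\Big)\ge\frac{\theta j}{400}.$$

The total increase is at most $k$. Therefore $\mathbb E\sum_{\text{rich}}j\le400k/\theta=J/32$. By Markov's inequality, with probability at least $31/32$,
$$\sum_{\text{rich}}j<J. \tag{11}$$

**Step 4: quality of the final set.** Assume (11) and no abort. We show that the final set satisfies
$$\|r^S\|_1\le(1+\theta)\|r'\|_1+\xi,\qquad \|r^S\|_{(K)}\le34\|r'\|_{(K)}+\xi/2. \tag{12}$$

Suppose the loop ends with $\mu\le\xi$. Then (10) gives the second bound. For the first, apply Lemma 3.4 with $x=x^S$, $y=0$ and $T=S$. Here $\gamma=\|r^S_U\|_1\le\xi/2$.

Otherwise $F\ge J$, so by (11) some sampling round is not rich. In that round,
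$$\|r^T\|_{(K)}\ge\mu/8-2\zeta\ge\mu/10,$$
and hence $\gamma\le\theta\|r^T\|_{(K)}/20\le\theta\|r^T\|_1/20$. Substituting into Lemma 3.4 and rearranging gives
$$\|r^T\|_1\le(1+\theta)\|r'\|_1,\qquad \|r^T\|_{(K)}\le17\|r'\|_{(K)} .$$
The final set contains $T$, so Lemma 2.2 gives (12).

Now apply Step 3 to two vectors of volume at most $k$: one minimizing $\|r'\|_1$ and one minimizing $\|r'\|_{(K)}$. With probability at least $1-1/16-2/32=7/8$, there is no abort and (12) holds for both. It then holds for every $x'$ of volume at most $k$.

**Step 5: all norms.** The output has residual $\hat r=g_+-g_-$, where $g_\pm=r^\pm-My_\pm\ge0$. Since $\mathbf 1^\top My_\pm\ge0$,
$$\|\hat r\|_1\le\|r\|_1\le\|r^S\|_1+2\zeta .$$
With (12), this proves (3).

Put $\beta=\|r'\|_{(K)}+\xi$. By (12), $\nu\le34\|r'\|_{(K)}+\xi$. Lemma 3.3 then gives
$$|\hat r|\le\max(g_+,g_-)\le(2\nu/K+\zeta)\,d\le68\beta\, d/K .$$
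The set $A=\operatorname{supp}\hat x\cup\operatorname{supp}x'$ has volume at most $3K$. By Lemma 2.1(b) and (2),
$$\|\hat r-r'\|_1\le2\big(\|\hat r_A\|_1+\|r'_A\|_1\big)\le2(204\beta+3\beta)=414\beta .$$

So $h=(|\hat r|-|r'|)^+$ satisfies $\|h\|_1\le414\beta$ and $\|h\|_{\infty,d}\le68\beta/K$. Interpolating and using (2),
$$\|h\|_{p,d}\le\|h\|_1^{1/p}\,\|h\|_{\infty,d}^{1-1/p}\le414\beta K^{1/p-1}\le414\big(\|r'\|_{p,d}+\xi\big).$$
Since $|\hat r|\le|r'|+h$, this proves (4).

**Step 6: signed matrices.** Run Grow with budget $2k$ on the double cover
$$\tilde P=\begin{pmatrix}P^+&P^-\\P^-&P^+\end{pmatrix},\qquad \tilde b=(b,-b),$$
giving both copies of $u$ the cost $d_u$. A competitor $x'$ lifts to $(x',-x')$. Its residual $(r',-r')$ has norm $2^{1/p}\|r'\|_{p,d}$.

From an output $(x_1,x_2)$ with residual $(r_1,r_2)$, return $(x_1-x_2)/2$. Its residual is $(r_1-r_2)/2$, which by convexity has norm at most $2^{-1/p}\|(r_1,r_2)\|_{p,d}$. So (3) and (4) carry over. ∎

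### A.5 Proof of Theorem 3.6

Given $x$ with residual $r$, put $\hat\pi=\sigma\big(x+r/(1+\sigma)\big)$. This requires no further openings. Since $M(\pi-\hat\pi)=\sigma Pr/(1+\sigma)$,
$$\|\hat\pi-\pi\|_1\le\|r\|_1/(1+\sigma). \tag{13}$$

**(a)** For the upper bound, consider an algorithm designed for the given input. It opens a minimizing set $S$ and checks whether $\|r^S\|_1\le(1+\sigma)\epsilon$. If so, it answers using (13). If not, it opens everything reachable from $\operatorname{supp}b$ and solves exactly.

For the lower bound, fix a run of an $\epsilon$-correct algorithm, and let $S$ be its opened set. For each $u\notin S$, redirect the $d_u$ edges of $u$ to distinct new *traps*, meaning nodes whose only out-edge is a self-loop. Do this twice, using disjoint sets of new names that the run never touches. The run is the same on both new graphs.

In either graph, the solution of (P) equals $x^S$ on $S$. At an old node $u\notin S$, it equals $r^S_u/(1+\sigma)$. The PPR entries of the traps attached to $u$ have a common sign and sum to $r^S_u/(1+\sigma)$.

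The two PPR vectors are therefore at distance $2\|r^S\|_1/(1+\sigma)$. One output is within $\epsilon$ of both, so $\|r^S\|_1\le(1+\sigma)\epsilon$.

**(b)** Try $x=0$ first. Then apply Theorem 3.5 for $k=1,2,4,\dots$, with slack $\theta/2$ and $\xi=\theta\epsilon/4$. Stop as soon as $\|r\|_1\le(1+\theta)(1+\sigma)\epsilon$. By (13), the answer is always correct.

By (a) and (3), each trial with $k\ge\mathrm{OPT}_\epsilon$ succeeds with probability at least $7/8$. From one trial to the next, the volume bound doubles. The time bound grows by a factor of at most 4, apart from logarithms. Both expectations are thus convergent series of the claimed size.

**(c)** Let $N=\lfloor1/(4\theta)\rfloor\ge2$ and $\omega=(1+\sigma)^2\epsilon/(1-1/N)<1$. Define graphs $G_1,\dots,G_N$ on a common node set.

- The source moves to a trap with probability $1-\omega$, and to each of $u_1,\dots,u_N$ with probability $\omega/N$.
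- In $G_i$, the node $u_i$ has $N$ edges to a fixed set of $N$ traps.
- Every other $u_j$ has $N$ edges to a fixed set of $N$ *heavy* nodes.
- Each heavy node has $N^2$ edges to further traps.

Consider the set consisting of the source, $u_i$ and their adjacent traps. It has volume $3N+2$, and its residual has norm $\omega(1-1/N)/(1+\sigma)=(1+\sigma)\epsilon$. So $0<\mathrm{OPT}_\epsilon\le3N+2$.

If $S$ contains neither $u_i$ nor a heavy node, then
$$\|r^S\|_1\ge\frac{\omega}{(1+\sigma)^2}\ge(1+4\theta)\epsilon>(1+\sigma)(1+\theta)\epsilon .$$
By the proof of (a), every $(1+\theta)\epsilon$-correct algorithm must open $u_i$ or a heavy node.

The graphs differ only in the out-edges of the nodes $u_j$. Fix the algorithm's coins. If $u_i$ is the $m$-th of these nodes that it would try, its cost is at least $mN$. Opening a heavy node first costs $N^2$. For uniformly random $i$, the expected cost is thus at least $N(N+1)/2$. Some $G_i$ therefore has ratio at least $N/6$. ∎

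### A.6 Proof of Corollary 3.7

**(a)** Let $U$ be the support of the approximation, so $\|\pi_{V\setminus U}\|_1\le\epsilon$. Put $t=\epsilon/k$ and $S=\{u:\pi_u>td_u\}$. Then $\operatorname{vol}(S)\le k+\epsilon/t=2k$.

Let $h=\pi-\sigma x^S$. Then $h\le\pi$ and $Mh=\sigma r^S\ge0$. Since $Md=\sigma d$, the vector $h-td$ satisfies $M(h-td)\le0$ on $S$. It is also nonpositive outside $S$. As $M[S]^{-1}\ge0$, it follows that $h\le td$ everywhere.

Using $\mathbf 1^\top M=\sigma\mathbf 1^\top$, we obtain
$$\|r^S\|_1=\mathbf 1^\top h\le\sum_u\min\{\pi_u,td_u\}\le tk+\epsilon=2\epsilon .$$
Now apply Theorem 3.6(a).

**(b)** Let $W$ be the support of the approximation. Let $U$ consist of the nodes of $W$ that have at least half their neighbors in $W$. The set $W$ spans at most $ak$ edges, so $\operatorname{vol}(U)\le4ak$.

Summing $(1+\sigma)\pi\ge P\pi$ over $V\setminus W$ gives $2\epsilon\ge\|\pi_{W\setminus U}\|_1/2$. So $\pi_U$ is within $5\epsilon$ of $\pi$, and (a) applies.

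**(c)** Let $Q$ be the opened set. Call an edge *unseen* if neither endpoint is in $Q$. Let $U$ consist of $Q$ and all nodes with more than half their neighbors in $Q$. Then $\operatorname{vol}(U)\le3k$.

From a node outside $U$, the walk next crosses an unseen edge with probability at least $1/(2(1+\sigma))\ge1/4$. So the walk from $s$ crosses an unseen edge with probability at least $\|r^U\|_1/4$.

Delete each unseen edge, and attach each of its endpoints to the center of a new star with $m$ leaves. The old degrees and the opened lists do not change. As $m\to\infty$, a walk that enters a star stops there with probability tending to 1.

Two disjoint namings of the new nodes give PPR vectors at distance at least $(1-o(1))\|r^U\|_1/2$. The run is the same on both graphs, so $\|r^U\|_1\le4\epsilon$. Now apply Theorem 3.6(a). ∎

## Appendix B: Related Work

**Personalized PageRank and local algorithms.** The nested processes on shifted systems come from [13]. Repeated linear solves on a growing active set are used in [8]. The closest predecessor of Lemma 3.3 is [16], which treats undirected graphs. It recurses on smaller volumes, retains residual floors, and charges large solves to multiplicative growth of the iterate. Lemma 3.3 uses the same ideas, and is proved in full because it must allow directed graphs and nodes of zero capacity. Admissible vectors correspond to legal topplings of the divisible sandpile [15].

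The sparsity of good approximations to PPR is studied in [18]. Weare and Webber [21] bound the error of a randomized sparse iteration by the tail of the solution, with polynomial dependence on the inverse damping.

**Sparse approximation and instance optimality.** Adaptive solvers that compete with the best $k$-term approximation go back to Cohen, Dahmen and DeVore [6], whose constants depend on the conditioning of the operator. Theorem 3.5 removes that dependence from the support and error bounds, for residuals of diagonally dominant systems.

Instance optimality is due to Fagin, Lotem and Naor [9]. Bertram et al. [4] study it for a single PPR entry. Certifying a truncated Markov chain by its escape probability is the basis of finite state projection [17] and of cores [14]. Theorem 3.6 finds a nearly smallest such certificate in almost linear time.

Lemma 2.1 is a discrete form of the Kato-type inequalities used in [5]. The double cover is Gremban's [12]. Sampling inversely to cost, so that a fixed share of the spending falls on an unknown optimum, goes back to Pitt's vertex cover algorithm [20].
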